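# The storage requirements of EN-like solvers for nonsymmetric linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The EN-like methods of Meier Yang and Gallivan use two matrix–vector products and store two new vectors in every step. It is shown that, in exact arithmetic, $m$ steps of the methods EN, SEN and BEN can be performed with $m+4$ vectors and $2m+1$ products if only the last iterate is formed. The method GEN admits no such saving: with $2m+X$ products it needs at least $2m-2X-5$ vectors. If every iterate is formed, the least number of vectors is $2m-2X+O(1)$ for EN, SEN and BEN when $0\le X\le m/2$, and $2m-X+O(1)$ for GEN when $0\le X\le 2m/3$. The lower bounds hold for all deterministic programs that use linear combinations, inner products and products with the matrix (but not its transpose), and that are exact on some nonempty open set of real systems of order $n>2m$.

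## 1. Introduction

The length of a restart cycle in an iterative solver for a nonsymmetric system $Ax=b$ is often dictated by the available memory. It is therefore important to know which part of the storage belongs to the method itself and which part only to its implementation.

We study this question for the EN-like methods of Meier Yang and Gallivan [8]. They include the method EN of Eirola and Nevanlinna [5] and the counterparts GEN and BEN of Broyden's "good" and "bad" methods. We also treat the scaling invariant variant SEN of Vuik and van der Vorst [10]. All versions of these four methods in [8, Table 4] need $2m+O(1)$ vectors for $m$ steps. Broyden's good method can be reorganized to keep one vector per step [4], and it is stated without proof in [8, Section 3.2] that no similar device exists for GEN. (We have not consulted the accompanying thesis [7].)

We obtain three results, all in exact arithmetic:

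- (i) The storage of EN, SEN and BEN can be halved at the price of one extra product per cycle, if only the last iterate is formed. The new count is optimal up to an additive constant.
- (ii) The storage of GEN cannot be halved in this way. Up to an additive constant, each extra product saves at most two vectors.
- (iii) If all iterates are formed, an extra product is worth exactly two vectors for EN, SEN and BEN and exactly one for GEN, within the ranges given in the abstract.

The lower bounds concern deterministic transpose-free programs, which are defined in Section 4.1. No form of recurrence is assumed, and scalar work and scalar storage are unrestricted.

The classical negative result on storage is the theorem of Faber and Manteuffel [6]. It concerns recurrences of a prescribed form for methods with an optimality property, and does not apply to GEN. The bounds of Dereziński, Epperly and Meyer [2] cover very general algorithms, but count products and not stored vectors. To our knowledge, neither the reduction in (i) nor a storage lower bound for an EN-like method has been given before.

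Several ideas that we use are known. Postponing the iterate is familiar from GMRES and GCR [3,11] and is used in the versions eEN and eSEN of [8], where it saves work but not memory. Our treatment of GEN in Section 3.2 is related to the compact representation of Broyden updates in [1]. Fixing the input gradually while a program runs is the resisting oracle technique of [9].

## 2. Four iterative solvers

### 2.1. The family

All data are real and $A$ is nonsingular. Given $x_0$ and $H_0$, put $r_k=b-Ax_k$, $E_k=I-AH_k$ and $B=AH_0$. An EN-like method [8] is defined by

$$p_k=H_kr_k,\qquad q_k=Ap_k,\qquad z_k=p_k-H_kq_k,\qquad \zeta_k=f_k^Tq_k,$$

$$H_{k+1}=H_k+z_kf_k^T/\zeta_k,\qquad x_{k+1}=x_k+H_{k+1}r_k .$$

Since $Az_k=E_kq_k$, we have

$$q_k=(I-E_k)r_k,\qquad E_{k+1}=E_k\left(I-q_kf_k^T/\zeta_k\right),\qquad r_{k+1}=E_{k+1}r_k. \tag{1}$$

A *product* always means a multiplication of a vector by $A$, and a *breakdown* is a division by zero.

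### 2.2. EN and SEN

For EN, $f_k=E_k^TE_kq_k$. Put $t_k=E_kr_k$ and $c_k=E_kq_k=(I-E_k)t_k$. Then (1) gives $E_{k+1}=(I-c_kc_k^T/c_k^Tc_k)E_k$.

Let $\Pi_k$ be the orthogonal projector onto the orthogonal complement of $c_0,\dots,c_{k-1}$. By induction, $E_k=\Pi_k(I-B)$ and $c_k=\Pi_kBt_k$, and the $c_k$ are mutually orthogonal. SEN, as described in [8, Section 2.3], replaces $I-B$ by $I-\gamma_kB$ in step $k$. The residuals of both methods are thus generated as follows.

**Algorithm 1** (*EN and SEN*).

Initialization: $r_0=b-Ax_0$.

For $k=0,1,\dots$:

$$\begin{aligned}
\gamma_k&=1\ \ \text{(EN)},\qquad \gamma_k=r_k^TBr_k/\|Br_k\|^2\ \ \text{(SEN)}\\
t_k&=\Pi_k(r_k-\gamma_kBr_k)\\
c_k&=\Pi_kBt_k\\
\beta_k&=c_k^Tt_k/c_k^Tc_k\\
r_{k+1}&=t_k-\beta_kc_k
\end{aligned}$$

end

### 2.3. BEN

For BEN, $f_k=q_k$. With $P_l=I-q_lq_l^T/q_l^Tq_l$, equation (1) gives $E_k=(I-B)P_0\cdots P_{k-1}$.

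**Algorithm 2** (*BEN*).

Initialization: $r_0=b-Ax_0$.

For $k=0,1,\dots$:

$$\begin{aligned}
w_k&=P_0\cdots P_{k-1}r_k\\
q_k&=r_k-w_k+Bw_k\\
\beta_k&=q_k^Tr_k/q_k^Tq_k\\
w_k'&=P_0\cdots P_{k-1}(r_k-\beta_kq_k)\\
r_{k+1}&=w_k'-Bw_k'
\end{aligned}$$

end

### 2.4. GEN

For GEN, $f_k=H_k^Tp_k$. Hence, for every vector $v$,

$$H_kv=H_0v+\sum_{l<k}\eta_l(v)z_l,\qquad 
\zeta_l\,\eta_l(v)=p_l^TH_0v+\sum_{i<l}\eta_i(v)\,p_l^Tz_i. \tag{2}$$

**Algorithm 3** (*GEN*).

Initialization: $r_0=b-Ax_0$.

For $k=0,1,\dots$, with $H_k$ applied through (2):

$$\begin{aligned}
p_k&=H_kr_k\\
z_k&=p_k-H_kAp_k,\qquad \zeta_k=p_k^TH_kAp_k\\
\beta_k&=p_k^Tp_k/\zeta_k\\
x_{k+1}&=x_k+p_k+\beta_kz_k\\
r_{k+1}&=r_k-A(p_k+\beta_kz_k)
\end{aligned}$$

end

Each algorithm repeatedly takes inner products with one sequence of vectors. We call these the *test vectors* $u_k$. Thus $u_k=c_k$ for EN and SEN, $u_k=q_k$ for BEN, and $u_k=p_k$ for GEN. We write $\mathcal U_k=\operatorname{span}\{u_0,\dots,u_{k-1}\}$.

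## 3. Formulations with less storage

In this section $x_0$ and $H_0$ are arbitrary, $r_0$ is given, and the first $m$ steps are assumed not to break down. Vector counts include the iterate, the residual and all work vectors. In addition, $O(m^2)$ scalars are stored.

### 3.1. EN, SEN and BEN

Algorithms 1 and 2 need to keep only the test vectors. The customary second sequence serves to update the iterate. Indeed, for EN and SEN,

$$A^{-1}u_k\in H_0t_k+A^{-1}\mathcal U_k,\qquad x_{k+1}\in x_k+\gamma_kH_0r_k+A^{-1}\mathcal U_{k+1}, \tag{3}$$

and for BEN,

$$A^{-1}u_k\in H_0w_k+A^{-1}\mathcal U_k,\qquad x_{k+1}\in x_k+H_0w_k'+A^{-1}\mathcal U_{k+1}. \tag{4}$$

The coefficients in these relations are produced by the algorithms.

The test vectors span only half of the Krylov space. However, $B\,\mathcal U_k$ supplies the other half, and any one element of it costs a single product. To make this precise, put $(\hat x_j,\hat r_j)=(x_j,r_j)$, except that $(\hat x_0,\hat r_0)=(x_0+\gamma_0H_0r_0,\,t_0)$ for EN and SEN. In all cases $\hat r_j=b-A\hat x_j$.

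**Lemma 1.** *For EN, SEN and BEN and $0\le j<k\le m$, there are a scalar $\alpha$ and vectors $u,u'\in\mathcal U_k$ with*

$$x_k=\hat x_j+H_0(\alpha r_k+u+Bu'). \tag{5}$$

*The number $\alpha$ and the coefficients of $u$ and $u'$ with respect to $u_0,\dots,u_{k-1}$ can be computed from the scalars generated in the first $k$ steps.*

**Proof.** Write $\mathcal U=\mathcal U_k$ and $\mathcal Z=\operatorname{span}\{r_k\}+\mathcal U+B\,\mathcal U$. We first show that

$$\hat r_i-\hat r_{i+1}\in\mathcal U+B\,\mathcal U\qquad(0\le i<k). \tag{6}$$

For EN and SEN, the difference equals $\beta_0c_0$ if $i=0$. If $i\ge1$, it lies in $\gamma_iBr_i+\mathcal U$, and
$$Br_i=Bt_{i-1}-\beta_{i-1}Bc_{i-1},\qquad Bt_{i-1}\in\mathcal U .$$
For BEN,
$$r_i-r_{i+1}=(r_i-w_i')+Bw_i+B(w_i'-w_i),$$
where $r_i-w_i'$, $Bw_i$ and $w_i'-w_i$ all lie in $\mathcal U$. This proves (6).

Summing (6) shows that $\hat r_0,\dots,\hat r_k\in\mathcal Z$. Consequently, for $i<k$, we have $t_i=r_{i+1}+\beta_ic_i\in\mathcal Z$ for EN and SEN, and $w_i\in r_i+\mathcal U\subset\mathcal Z$ for BEN. The vector $u_i$ differs from $Bt_i$, respectively $Bw_i$, by an element of $\mathcal U_i$. Induction on $i$ therefore gives $\mathcal U\subset B\mathcal Z$.

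Since also $B\,\mathcal U\subset B\mathcal Z$, relation (6) yields
$$A(x_k-\hat x_j)=\hat r_j-r_k\in AH_0\mathcal Z,$$
which is (5). Every inclusion used above is a linear identity with known coefficients, so the coefficients in (5) follow by substitution. ∎

**Theorem 2.** *Consider $m$ steps of EN, SEN or BEN without breakdown.*

- (a) *All residuals and the last iterate $x_m$ can be formed with $m+4$ vectors and $2m+1$ products.*
- (b) *For each integer $X$ with $0\le X\le m/2$, all residuals and all iterates can be formed with $2m-2X+4$ vectors and $2m+X$ products.*

**Proof.** (a) Keep the $m$ test vectors, one vector for $x$, one for $r$, and two work vectors.

In Algorithm 1, $t_k$ and then $r_{k+1}$ overwrite $r_k$, and $x_0$ is replaced by $\hat x_0$ in the first step. In Algorithm 2, the work vectors hold $w_k$ and $H_0w_k$ while $q_k$ is formed in its own location. Then $w_k'$ and $r_{k+1}$ overwrite $r_k$. Each step takes two products.

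Finally, evaluate (5) with $j=0$ and $k=m$. This takes one product and uses the two work vectors alternately.

(b) In the first $m-X$ steps, also store the vectors $A^{-1}u_k$, and update them and the iterate by (3) or (4). This needs no extra product. Then discard the vectors $A^{-1}u_k$. Each of the last $X$ iterates is obtained from its predecessor by (5), with one extra product. The storage is $\max\{2(m-X),m\}+4=2m-2X+4$. ∎

In part (a), step $k$ consists of two sweeps through the test vectors and costs $8kn+O(n)$ operations besides the applications of $A$ and $H_0$. This is the leading cost of eEN, eSEN and BEN in [8, Table 1]. The recovery of $x_m$ adds two applications of $H_0$ and $O(mn)$ operations on vectors to its one product.

### 3.2. GEN

In GEN the vectors $z_l$ enter every new test vector through (2), so their use cannot be postponed in the same way. Some of them can still be exchanged for products.

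**Theorem 3.** *For each integer $X$ with $0\le X\le2m/3$, all iterates of $m$ steps of GEN without breakdown can be formed with at most $2m-X+6$ vectors and at most $2m+X$ products.*

**Proof.** Put $\ell=\lfloor X/2\rfloor$ and $j=m-\ell$. Perform $j$ steps of Algorithm 3, keep all scalars occurring in (2), including $p_l^Tz_i$ for $i<l<j$, and discard $z_0,\dots,z_{j-1}$. By (2),
$$z_l=(I-H_0A)p_l-\sum_{i<l}\eta_i(q_l)z_i .$$
Hence any given combination of the discarded vectors equals $(I-H_0A)p$, where $p$ is a known combination of $p_0,\dots,p_{j-1}$.

The numbers $\eta_l(v)$ for $l<j$ require only the inner products $p_l^TH_0v$ and the saved scalars. Thus $H_jv$ can be formed with one product and three work vectors. For $k>j$, we continue from $H_jv$ with
$$H_{l+1}v=H_lv+z_l\,(p_l^TH_lv)/\zeta_l,\qquad j\le l<k,$$
storing the vectors $z_l$ with $l\ge j$.

Each of the last $\ell$ steps applies $H_k$ twice, so there are $2m+2\ell$ products in all. Since $\ell\le m/3$, the storage is $\max\{2j,m+\ell\}+5=2m-2\ell+5\le 2m-X+6$. ∎

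## 4. Lower bounds

### 4.1. The model and the results

An implementation must in particular handle $H_0=I$ and $x_0=0$, and we restrict ourselves to this case.

**Definition 4.** A *program with $S$ vectors* has $S$ registers, each holding an element of $\mathbb R^n$. Initially one register holds $b$ and the others are zero. An instruction does one of the following:

- overwrite a register by a real linear combination of the registers;
- overwrite a register by $A$ times a register;
- evaluate the inner product of two registers;
- output the content of a register (outputs cannot be read back).

The next instruction, its coefficients and the decision to stop may depend in any deterministic way on the previous instructions and the inner products obtained so far.

Let $\mathcal O$ be a set of pairs $(A,b)$ on which the first $m$ steps of a method do not break down. The program *computes the last iterate on $\mathcal O$* if, for every input in $\mathcal O$, it stops with output $x_m$. It *computes all iterates on $\mathcal O$* if it stops after the outputs $x_1,\dots,x_m$, in this order.

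For $H_0=I$, the implementations in Section 3 are programs of this kind. In the next two theorems, $m\ge2$, $n>2m$, and $\mathcal O\subset\mathbb R^{n\times n}\times\mathbb R^n$ is nonempty and open. The program has $S$ vectors and uses at most $2m+X$ products on each input in $\mathcal O$.

**Theorem 5.** *If the program computes the last iterate of GEN on $\mathcal O$, then*
$$S\ge 2m-2X-5 .$$

**Theorem 6.**

- (a) *If the program computes the last iterate of EN, SEN or BEN on $\mathcal O$, then $S\ge m-X-1$.*
- (b) *If it computes all iterates of EN, SEN or BEN on $\mathcal O$, then $S\ge2m-2X-5$.*
- (c) *If it computes all iterates of GEN on $\mathcal O$, then $S\ge2m-X-4$.*

The set $\mathcal O$ may consist of matrices arbitrarily close to $I$. Good preconditioning therefore does not weaken the bounds.

The proof of Theorem 5 has two parts. First, the vectors held during the final phase of the computation must span all but the last of the test vectors, even if only $x_m$ is wanted. Second, each test vector of GEN depends on inner products that the program can learn only after the product that might have produced this vector. A program with too few registers must then spend another product on it.

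### 4.2. Changing the inner product

Fix one of the four methods. Call $(A,b)$ *regular* if $A$ is nonsingular, $b,Ab,\dots,A^{n-1}b$ is a basis, the first $m$ steps do not break down, and all their scalars $\beta_k$ (and $\gamma_k$) are nonzero. The *degree* of a nonzero vector is the largest exponent in its expansion in this basis. We write $K_d=\operatorname{span}\{b,\dots,A^db\}$.

Table 1 associates with each test vector $u_k$ a vector $y_k$ and an integer $d_k$.

**Table 1.** Notation for the lower bounds.

| Method | $u_k$ | $y_k$ | $\deg u_k$ | $\deg y_k$ | $d_k$ |
|---|---|---|---|---|---|
| EN, SEN | $c_k$ | $A^{-1}c_k$ | $2k+2$ | $2k+1$ | $2k+2$ |
| BEN | $q_k$ | $p_k-q_k$ | $2k+1$ | $2k+1$ | $2k+1$ |
| GEN | $p_k$ | $z_k$ | $2k$ | $2k+1$ | $2k+1$ |

**Lemma 7.** *The regular pairs form a dense open set. For a regular pair and $k<m$, the degrees are as in Table 1, $\deg r_{k+1}=2k+2$, and $x_{k+1}\in K_{2k+1}$. The vectors $u_0,y_0,\dots,u_k,y_k$ are linearly independent and lie in $K_{d_k}$.*

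**Proof.** Multiplication by $A$, or by $I-\gamma A$ with $\gamma\ne0$, raises any degree below $n-1$ by exactly one. The projections $\Pi_k$ and $P_0\cdots P_{k-1}$ in Algorithms 1 and 2, and the sum in (2) as used in Algorithm 3, add only terms of lower degree.

As long as the scalars are defined and nonzero, induction from $\deg r_k=2k$ gives the following:

- For EN and SEN, $t_k$ and $c_k$ have degrees $2k+1$ and $2k+2$.
- For BEN, $w_k$ has degree $2k$, and $q_k$ and $w_k'$ have degree $2k+1$.
- For GEN, $p_k$ and $z_k$ have degrees $2k$ and $2k+1$.

In each case $\deg r_{k+1}=2k+2$. The remaining degree statements follow from (3), (4) and Algorithm 3. For BEN, (4) also shows that $u_k+y_k=p_k$ has degree $2k$. Independence follows by comparing degrees, after replacing $u_l$ by $u_l+y_l$ for BEN.

Regularity is the nonvanishing of finitely many rational functions of $(A,b)$, each defined where the preceding ones are nonzero. It is therefore enough to exhibit one regular pair. Take $b=e_1$ and $A=I-F$, where $Fe_i=\frac12e_{i+1}$ for $i<n$ and $Fe_n=0$. Then $v^TAv>0$ for $v\neq0$, and we argue by induction on $k$, the vectors $r_k$ and $t_k$ being nonzero by the degree statements.

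For EN and SEN, $\gamma_k>0$ and $c_k^Tt_k=t_k^TAt_k>0$. For BEN, $\|E_k\|\le\frac12$, so $q_k^Tr_k>0$. For GEN, substitution gives $r_k=p_k=F^{2k}b$, $z_k=F^{2k+1}b$, $\zeta_k=\|p_k\|^2$ and $\beta_k=1$. ∎

From now on, fix a regular pair $(A,b)\in\mathcal O$. Every inner product on $\mathbb R^n$ has the form $G(v,w)=(Mv)^T(Mw)$ with $M$ symmetric positive definite. Running a program on $(MAM^{-1},Mb)$ is equivalent to running it on $(A,b)$ with $G$ as inner product, since the registers of the two runs differ by the factor $M$. The same holds for the four methods. We may thus keep $A$ and $b$ fixed and vary $G$.

As coordinates we use $G_{ij}=G(A^ib,A^jb)$ for $0\le i\le j<n$. We call $(G_{0d},\dots,G_{dd})$ *column $d$*. Let $\Omega$ be an open box in these coordinates around the Euclidean inner product. We take it so small that each of its elements is positive definite and corresponds to a regular pair in $\mathcal O$. Within $\Omega$, the columns can be chosen independently of one another.

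### 4.3. Dependence on the newest column

**Lemma 8.** *Let $G\in\Omega$ and $k<m$.*

- (a) *The vectors $u_k$, $y_k$ and $x_{k+1}$ depend only on columns $0,\dots,d_k$. For GEN, $p_k$ depends only on columns $0,\dots,2k$.*
- (b) *Fix the columns before $d=d_k$, and put $g=(G(u_l,A^db))_{l<k}$. As column $d$ varies, $(\beta_k,g)$ fills an open subset of $\mathbb R^{k+1}$. Moreover,*
$$x_{k+1}=v+\beta_kv'+\sum_{l<k}h_ly_l, \tag{7}$$
*where $v$ and $v'$ are fixed, $\deg v'=2k+1$, and, for each fixed value of $\beta_k$, the vector $h$ is an invertible affine function of $g$.*
- (c) *For GEN and $k\ge1$, fix the columns before $2k$. Then $p_k=r_k+\sum_{l<k}h_ly_l$, where $r_k$ is fixed and $h$ fills an open subset of $\mathbb R^k$ as column $2k$ varies.*

**Proof.** An inner product of two vectors in $K_d$ involves only columns $0,\dots,d$. Part (a) thus follows from the algorithms and Lemma 7.

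For (b), note that if $w$ is a fixed vector of degree $d$, then
$$G(u_l,w)=\kappa g_l+\text{constant}\qquad(l<k), \tag{8}$$
where $\kappa\ne0$ is the leading coefficient of $w$.

*EN and SEN.* The vector $t_k$ is fixed. We have $c_k=At_k-\sum_{l<k}a_lc_l$ with $a_l=G(c_l,At_k)/G(c_l,c_l)$, and hence
$$x_{k+1}=A^{-1}(b-t_k)+\beta_kt_k-\beta_k\sum_{l<k}a_ly_l .$$
Now apply (8) with $w=At_k$.

*BEN.* The vectors $r_k$, $p_k$ and $q_k$ are fixed. We have $w_k'=r_k-\beta_kq_k-\sum_{l<k}h_lq_l$, where $h$ solves the nonsingular triangular system
$$\sum_{l\le i<k}G(q_l,q_i)h_i=G(q_l,r_k)-\beta_kG(q_l,q_k)\qquad(l<k).$$
Since $A^{-1}(I-A)q_l=y_l$,
$$x_{k+1}=A^{-1}\bigl(b-(I-A)r_k\bigr)+\beta_ky_k+\sum_{l<k}h_ly_l .$$
Now apply (8) with $w=q_k$.

*GEN.* The vectors $x_k$ and $p_k$ are fixed, and
$$x_{k+1}=x_k+p_k+\beta_k(I-A)p_k-\beta_k\sum_{l<k}\eta_l(Ap_k)\,y_l .$$
The $\eta_l(Ap_k)$ solve the nonsingular triangular system in (2), whose data are $G(p_l,Ap_k)$. Now apply (8) with $w=Ap_k$.

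Since $\beta_k\neq0$, this proves the assertions about (7).

It remains to prove that $(\beta_k,g)$ fills an open set. The vector $g$ is a surjective linear function of column $d$, because the $u_l$ are independent elements of $K_{d-2}$. For EN, SEN and BEN, vary the entry $G_{dd}$. For GEN, vary $G_{d-1,d}$. In each case $g$ and the nonzero numerator of $\beta_k$ stay fixed. The denominator of $\beta_k$ changes at a nonzero rate, namely the square of the leading coefficient of $u_k$. The map from column $d$ to $(\beta_k,g)$ thus has a surjective derivative everywhere, and its image is open.

For (c), the vector $r_k$ is fixed by (a) and has degree $2k$. The numbers $G(p_l,r_k)$, $l<k$, therefore fill an open set as column $2k$ varies. By (2), so do the numbers $h_l=\eta_l(r_k)$. ∎

### 4.4. What a program must retain

Consider a program as in Theorem 5 or 6, run with some $G\in\Omega$. The largest degree seen so far can grow only through a product, and then by at most one. We call the product that first creates a vector of degree $d$ *record $d$*. The run up to and including record $d$ depends only on columns $0,\dots,d-1$.

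By Lemma 8(b), $x_{k+1}$ is not constant as column $d_k$ varies. A correct program therefore cannot output $x_{k+1}$ before record $d_k$. In particular, every run contains records $1,\dots,D$, where
$$D=d_{m-1}\ge2m-1 .$$

Let $V$ be the span of the registers immediately after record $D$ and of the results of all later products. From record $D$ on, all registers lie in $V$.

**Lemma 9.** *For every $G\in\Omega$, the space $V$ contains $u_0,\dots,u_{m-2}$.*

**Proof.** Let $\varphi$ be a linear functional that vanishes on $V$, and let $\psi(v)$ be the coefficient of $A^Db$ in $v$. Put
$$G_s(v,w)=G(v,w)+s\bigl(\varphi(v)\psi(w)+\psi(v)\varphi(w)\bigr).$$
For small $s\ne0$, we have $G_s\in\Omega$. The forms $G_s$ and $G$ agree on $K_{D-1}\times K_{D-1}$ and on $V\times V$. Every inner product in the run for $G$ is of one of these two types. By induction over the instructions, the runs for $G$ and $G_s$ coincide. Hence $x_m$ is the same for both.

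The columns before $D$ also coincide, so (7) applies with $k=m-1$. The vectors $v',y_0,\dots,y_{m-2}$ have distinct degrees. Thus $x_m$ determines $\beta_{m-1}$ and $h$, and therefore $g$. For $l\le m-2$ this gives
$$0=G_s(u_l,A^Db)-G(u_l,A^Db)=s\,\varphi(u_l).$$
Since $\varphi$ was an arbitrary functional vanishing on $V$, we conclude that $u_l\in V$. ∎

**Proof of Theorem 6(a).** The space $V$ contains $m-1$ independent vectors of degree below $D$ and a vector of degree $D$. At most $2m+X-D\le X+1$ products follow record $D$. Hence $m\le\dim V\le S+X+1$. ∎

### 4.5. Proof of Theorems 5, 6(b) and 6(c)

We choose $G\in\Omega$ while the program runs. Column $0$ is arbitrary, and column $d$ is chosen immediately after record $d$. Columns for which no rule is given below are arbitrary.

*Targets.* To each step $k$ with $1\le k\le m-2$ we assign one or two *targets*, each attached to a column:

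- for Theorem 5, the vector $p_k$, attached to column $2k$;
- for Theorem 6(b), the vector $x_{k+1}$, attached to column $d_k$;
- for Theorem 6(c), both of these.

We also keep a list of vectors that the program will need later. For $0\le k\le m-2$, the test vector $u_k$ enters the list when column $d_k$ has been chosen (for GEN, column $2k$), and it stays there. A target that is an iterate enters when its column has been chosen and leaves when it is output. By Lemmas 7 and 8(a), a vector entered at column $d$ lies in $K_d$ and is unaffected by later choices.

*A nondecreasing quantity.* At any moment, let $W$ be the span of the registers, $L$ the span of the list, and $e$ the number of products so far that are not records. Define
$$\Phi=e+\dim(W+L)-\dim W=e+\dim L-\dim(L\cap W).$$
Clearly $\Phi\ge0$. Moreover, $\Phi$ never decreases:

- A linear combination replaces $W$ by a subspace of $W$.
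- A product that is not a record raises $\dim(L\cap W)$ by at most one and raises $e$ by one.
- Before record $d$, both $W$ and $L$ lie in $K_{d-1}$. The new span $W'$ satisfies $W'\cap K_{d-1}\subset W$, so $L\cap W'\subset L\cap W$.
- Entering a vector in the list does not reduce $W+L$.
- An iterate lies in $W$ when it leaves the list, so $W+L$ is unchanged.

*Choice of the columns.* Suppose that record $d$ has just occurred and that a target of step $k$ is attached to column $d$. Put $Y=W+L$. This space contains $u_0,\dots,u_{k-1}$ and a vector of degree $d$.

If some admissible choice of column $d$ puts the target outside $Y$, we make this choice. Entering the target then raises $\Phi$ by one.

Otherwise the target lies in $Y$ for every choice of column $d$. By Lemma 8(b) or (c), the span of the differences of its possible values contains $y_0,\dots,y_{k-1}$, so these vectors lie in $Y$. By Lemma 7, $Y$ then contains $2k$ independent vectors of degree below $d$, as well as a vector of degree $d$. Hence $\dim Y\ge2k+1$, and since $\dim W\le S$, we have $\Phi\ge2k+1-S$.

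In either case,
$$\Phi_{\rm after}\ge\min\{\Phi_{\rm before}+1,\ 2k+1-S\}. \tag{9}$$

*Growth of $\Phi$.* Let $\Phi_k$ be the value once column $d_k$ has been chosen and the list has been updated. Since $S\ge1$, we have $\Phi_0\ge0\ge1-S$. With one target per step, induction from (9) and $\Phi_k\ge0$ gives
$$\Phi_k\ge\tfrac12(2k+1-S). \tag{10}$$
With two targets per step, (9) gives $\Phi_k\ge\min\{\Phi_{k-1}+2,\ 2k+1-S\}$, and therefore
$$\Phi_k\ge2k+1-S. \tag{11}$$

*Counting the products.* Consider the completed run at the moment just after record $D$. The listed test vectors lie in $V$ by Lemma 9. The listed iterates lie in $V$ because they are output later. Thus $W+L\subset V$, and at least $\dim(W+L)-\dim W$ products are still to come. Since $D+e$ products have already been performed,
$$2m+X\ \ge\ D+\Phi\ \ge\ 2m-1+\Phi_{m-2}.$$

With (10), this gives $X+1\ge\frac12(2m-3-S)$, that is, $S\ge2m-2X-5$. This proves Theorems 5 and 6(b). With (11), it gives $S\ge2m-X-4$, which is Theorem 6(c). ∎

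## 5. Comparison of the methods

Table 2 collects the bounds.

**Table 2.** Vectors required for $m$ steps with at most $2m+X$ products, in the model of Definition 4 ($m\ge2$, $n>2m$).

| Method | Iterates formed | Range of $X$ | Lower bound | Upper bound |
|---|---|---|---|---|
| EN, SEN, BEN | last | $X=1$ | $m-2$ | $m+4$ |
| GEN | last | $0\le X\le2m/3$ | $2m-2X-5$ | $2m-X+6$ |
| EN, SEN, BEN | all | $0\le X\le m/2$ | $2m-2X-5$ | $2m-2X+4$ |
| GEN | all | $0\le X\le2m/3$ | $2m-X-4$ | $2m-X+6$ |

BEN and GEN have the same storage count in [8], but their true requirements differ. To reach $x_m$ with $m+4$ vectors, one extra product suffices for BEN, while GEN needs at least $(m-9)/2$.

The proof shows where the difference arises. In BEN, the test vector $q_k$ is determined before the product that reaches its degree. In EN and SEN, the vector $c_k$ is determined only afterwards, but its unknown part lies in the span of the earlier test vectors. In GEN, the unknown part of $p_k$ lies in the span of the $z_l$, which is complementary to that of the earlier test vectors.

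For a fixed amount of memory, Theorem 2 nearly doubles the admissible cycle length. The budget of 20 vectors in [8, Section 7.6] allows nine EN steps per cycle there. It allows sixteen with the formulation of Section 3.1.

## 6. Conclusions and future work

For exact, deterministic, transpose-free programs with one extra product per cycle, the storage needed to reach the last iterate is $m+O(1)$ vectors for EN, SEN and BEN, and $2m+O(1)$ vectors for GEN. This proves the assertion about GEN in [8] for all such programs and halves the storage given there for the other three methods. When every iterate is formed, the exchange between products and vectors has been determined up to an additive constant in the ranges of Table 2.

Several questions remain open. If only the last iterate of GEN is required and $X$ grows with $m$, our bounds place the saving between about $X$ and $2X$ vectors, and we have not closed this gap. The lower bounds do not cover products with $A^T$, randomization, or programs that only approximate the iterates. Finally, we have not studied the recovery formula (5) in floating-point arithmetic, and its stability should be examined before it is used in software.
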